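# Weyl-type relative perturbation bounds for general Hermitian matrices and their converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a polynomial factor in the dimension, when the entries of a Hermitian matrix of any rank and inertia fix all its eigenvalues to high relative accuracy. The deciding quantity is $\chi=\sup_{y>0}\rho(|(A-\mathrm iyI)^{-1}|\,|A|)$. Let $\kappa$ be the best constant such that Hermitian perturbations of entrywise relative size $\epsilon\le1/\kappa$ cause relative errors of at most $\kappa\epsilon$. We prove $\chi/(60n^2(1+\log n))\le\kappa\le3\chi$, and the same for real symmetric perturbations of real symmetric matrices. The upper estimate follows from a sharp relative bound that does not depend on the dimension. For a single direction of perturbation, that bound has a converse with a factor $O(n\log n)$, which is optimal up to the logarithm. The perturbations it covers are congruence transformations, with an explicit bound on their distance from the identity. We also characterise the $m\times n$ matrices whose singular values are determined to high relative accuracy, again up to polynomial factors.

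**Keywords:** Relative perturbation bounds; Indefinite Hermitian matrices; Rank-deficient matrices; Entrywise perturbation; Congruence transformation; Singular values

**AMS subject classification:** 15A18, 15A42, 15B57, 65F35

## 1 Introduction

When an $n\times n$ Hermitian matrix $A$ is perturbed by a Hermitian matrix $E$, Weyl's bound $|\lambda_j(A+E)-\lambda_j(A)|\le\|E\|$ says little about eigenvalues smaller than $\|E\|$. For these one needs a Weyl-type relative bound
$$|\lambda_j(A+E)-\lambda_j(A)|\le k|\lambda_j(A)|,\qquad j\in\{1,\dots,n\}.$$
For non-singular $A$, this holds with $k=\|A^{-1/2}EA^{-1/2}\|$ if $k\le1$ [7, 18]. Ma [14] extended the result to singular $A$, with a shift of indices, and to the class of constants $\|A_1^+EA_2^+\|$ with $A=A_1A_2=A_2A_1$. Other relative bounds are known for congruence transformations [10], scaled diagonally dominant matrices [1], and graded matrices with well-conditioned principal submatrices [12].

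All these conditions are sufficient ones. The question behind them is which matrices have their eigenvalues determined to high relative accuracy by their entries. Demmel and Veselić [6] answered it for positive definite matrices, up to factors polynomial in $n$: the matrix must be well conditioned after scaling to unit diagonal. For singular values, there are also necessary and sufficient conditions for whole sparsity and sign patterns [4, 5]. For an individual indefinite matrix, the survey [9, Section 5.1] records that no simple description is available. First-order condition numbers do not supply one, as an example in Section 4 shows.

Our main goal is to give such a description for every Hermitian matrix. Put $R_y=(A-\mathrm iyI)^{-1}$, which exists for all real $y\ne0$ whatever the rank of $A$. For a symmetric matrix $W$ with non-negative entries and a threshold $\tau\ge0$, define
$$k_\tau(A,E)=\sup_{y>\tau}\rho(R_yE),\qquad \chi_\tau(A,W)=\sup_{y>\tau}\rho(|R_y|W).\tag{1}$$
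The choice $W=|A|$ describes floating-point errors. The choice $\tau=0$ corresponds to relative accuracy of all eigenvalues, while $\tau>0$ asks for it only above the level $\tau$.

In Section 2, we first bound the relative errors by $2k_0/(1-k_0)$ when $k_0<1$. We then prove the converse. The best constant in a Weyl-type bound, defined in (2) below, equals $k_\tau$ up to a factor $O(n\log n)$ for one direction $E$. For entrywise perturbations it equals $\chi_\tau$ up to a factor $O(n^2\log n)$. This last statement, Theorem 2.5, is our main result.

Suprema over the imaginary axis such as (1) are familiar in robust stability [8], where they decide whether an eigenvalue can reach the axis. The closest precedent for our converse is Rump's theorem [17] that $1/\rho(|A^{-1}|W)$ gives the entrywise distance to singularity up to a factor $O(n)$. We borrow his use of cycle products. His theorem itself fails if the perturbations must be symmetric [16], so a different argument is needed.

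In Section 3, we show that $k_0<1$ forces $A+E$ to be congruent to $A$ by a controlled transformation, which gives eigenvector bounds. We also give a test involving only $n$ values of $y$, valid if $A$ is non-singular or $\tau>0$, and examine sharpness. In Section 4, we treat singular values.

**Preliminaries.** Eigenvalues of Hermitian matrices, including the zero ones, are in decreasing order, as are singular values. We write $\|X\|$ for the 2-norm, $\rho(X)$ for the spectral radius, $X^+$ for the pseudo inverse and $|X|$ for the matrix of moduli of the entries. Inequalities between matrices are entrywise. We put
$$|\lambda|_\tau=\sqrt{\lambda^2+\tau^2},\qquad L_n=n(1+\log n).$$
The quantities in (1) may be infinite when $\tau=0$, and we use $1/0=\infty$ and $1/\infty=0$.

Let $\mathcal E=-\mathcal E$ be a convex set of Hermitian matrices. We call $K>0$ *admissible* if
$$|\lambda_j(A+\epsilon E)-\lambda_j(A)|\le K\epsilon\,|\lambda_j(A)|_\tau\quad\text{for all } j,\ E\in\mathcal E,\ 0\le\epsilon\le1/K.\tag{2}$$
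The restriction $K\epsilon\le1$ corresponds to the condition $k\le1$ in [7, 14]. Any number larger than an admissible one is admissible. The *best constant* $\kappa_\tau(A,\mathcal E)$ is the infimum of the admissible $K$, and is $\infty$ if there are none.

We use two classical theorems. By Rellich's theorem [13, Chapter II], the eigenvalues of $A+sE$, $s\in\mathbb R$, can be labelled as real analytic functions of $s$, with derivatives $x^*Ex$ for suitable unit eigenvectors $x$. Each ordered eigenvalue is continuous and piecewise equal to one of these functions. By Vesentini's theorem [15, Section 6.4], $\log\rho(X(t))$ is subharmonic whenever the matrix $X(t)$ is holomorphic in $t$.

## 2 Relative bounds for eigenvalues and their converse

### 2.1 The main relative bound

The proofs in [7, 14, 18] place $A+E$ between two matrices that commute with $A$ and then use monotonicity. We instead let $t$ be complex and use only that the eigenvalues of $A+tE$ avoid part of the imaginary axis. The argument is a Schwarz lemma. The idea of bounding real derivatives through imaginary parts comes from the theory of hyperbolic polynomials, whose roots are Lipschitz functions of smooth parameters [3].

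**Theorem 2.1.** *Let $A$ and $E$ be Hermitian, let $\tau\ge0$, and suppose $k=k_\tau(A,E)<1$. Then for every $j$,*
$$|\lambda_j(A+E)-\lambda_j(A)|\le\frac{2k}{1-k}\,|\lambda_j(A)|_\tau.\tag{3}$$
*If $\tau=0$, then $A$ and $A+E$ have the same inertia, and the non-zero eigenvalues satisfy*
$$\frac{1-k}{1+k}\le\frac{\lambda_j(A+E)}{\lambda_j(A)}\le\frac{1+k}{1-k}.\tag{4}$$

*Proof.* First let $\tau>0$, and take $c$ with $k<c<1$. Since $R_{-y}E=(ER_y)^*$ and the spectral radius is continuous, $\rho(R_yE)\le k$ for all real $y$ with $|y|\ge\tau$. For complex $t$ with $|t|<1/k$, the matrix
$$A+tE-\mathrm iyI=(A-\mathrm iyI)(I+tR_yE)$$
is therefore invertible. So the eigenvalues of $A+tE$ lie in
$$\Omega=\mathbb C\setminus\{\mathrm iy:y\in\mathbb R,\ |y|\ge\tau\}.$$

The principal branch $\phi(z)=\operatorname{arsinh}(z/\tau)$ is holomorphic on $\Omega$, is real on $\mathbb R$, and satisfies $|\operatorname{Im}\phi|<\pi/2$. Define
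$$u(t)=\max_{\lambda\in\operatorname{eig}(A+tE)}|\operatorname{Im}\phi(\lambda)|=\max_\pm\,\log\rho\big(\exp(\pm\mathrm i\phi(A+tE))\big).$$
This function is continuous and, by Vesentini's theorem, subharmonic. It is at most $\pi/2$, and it vanishes for real $t$.

On the half-disc $|t|<1/c$, $\operatorname{Im}t>0$, the function $\arg\frac{1+ct}{1-ct}$ is harmonic and non-negative. Its boundary values are $0$ on the diameter and $\pi/2$ on the arc. By the maximum principle,
$$u(t)\le\arg\frac{1+ct}{1-ct}.$$

Let $\mu$ be an analytic eigenvalue branch near $s\in[0,1]$. As $\phi\circ\mu$ is real on the real axis,
$$|(\phi\circ\mu)'(s)|=\lim_{\eta\downarrow0}\frac{|\operatorname{Im}\phi(\mu(s+\mathrm i\eta))|}{\eta}\le\frac{2c}{1-c^2s^2}.$$
Integrating along the $j$th ordered eigenvalue and letting $c\downarrow k$, we get
$$\Big|\operatorname{arsinh}\frac{\lambda_j(A+E)}\tau-\operatorname{arsinh}\frac{\lambda_j(A)}\tau\Big|\le\log\frac{1+k}{1-k}.\tag{5}$$
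Now (3) follows from $|\sinh(a+d)-\sinh a|\le(\mathrm e^{|d|}-1)\cosh a$.

If $k=k_0(A,E)<1$, then (5) holds for every $\tau>0$. For $x\ne0$ we have $\operatorname{arsinh}(x/\tau)=\operatorname{sign}(x)\log(2|x|/\tau)+o(1)$ as $\tau\downarrow0$. Hence the two eigenvalues in (5) are either both zero, or have the same sign and satisfy (4). In both cases (3) holds with $\tau=0$. ∎

**Corollary 2.1.1.** *Let $A$ and $E$ be Hermitian with $|E|\le\epsilon W$, and let $\chi=\chi_\tau(A,W)$. If $\epsilon\chi<1$, then for every $j$,*
$$|\lambda_j(A+E)-\lambda_j(A)|\le\frac{2\epsilon\chi}{1-\epsilon\chi}\,|\lambda_j(A)|_\tau.$$

*Proof.* Since $|R_yE|\le\epsilon|R_y|W$, we have $k_\tau(A,E)\le\epsilon\chi$. ∎

**Remark.** Suppose $A=A_1A_2=A_2A_1$ and $E=A_1FA_2$. Both factors commute with $A$, so
$$\rho(R_yE)=\rho(A_2R_yA_1F)=\rho(AR_yF)\le\|F\|.$$
Thus $k_0(A,E)\le\|A_1^+EA_2^+\|$ whenever $E=A_1A_1^+EA_2^+A_2$, and in particular whenever $A$ is non-singular. In these cases $k_0$ is at most every constant in the class of [14, Theorem 2.5]. Also, $k_\tau(A,E)\le\|E\|/\tau$ always holds, so letting $\tau\to\infty$ in (3) recovers Weyl's bound up to a factor $2$.

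### 2.2 The converse for one direction of perturbation

Condition (2) concerns Hermitian perturbations, whereas $k_\tau$ concerns their complex multiples. We pass from the former to the latter through
$$\Delta(F)=\det(I+R_yF)=\frac{\det(A+F-\mathrm iyI)}{\det(A-\mathrm iyI)},$$
using a weighted form of the Bernstein–Walsh inequality.

**Lemma 2.2.** *Let $A$ be Hermitian, let $\mathcal E=-\mathcal E$ be a convex set of Hermitian matrices, and let $y>\tau\ge0$. Assume one of the following.*

*(a) $K$ is admissible, and $r=1/(4KL_n)$.*

*(b) For some $\epsilon>0$ we have $|\lambda_j(A+\epsilon E)-\lambda_j(A)|\le|\lambda_j(A)|_\tau/(2n)$ for all $j$ and all $E\in\mathcal E$, and $r=\epsilon/(3n)$.*

*Then $|\Delta(r(E_1+\mathrm iE_2))|\le\mathrm e$ for all $E_1,E_2\in\mathcal E$.*

*Proof.* Let $q$ be a polynomial of degree at most $n$ with $\log|q(s)|\le a+b|s|$ on $[-1,1]$. We first show that for $\delta>0$,
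$$\log|q(\mathrm i\delta)|\le a+n\delta+\frac{2b\delta}\pi\operatorname{arsinh}\frac1\delta.\tag{6}$$
Apply Poisson's inequality to the logarithm of the modulus of the polynomial $w^nq((w+w^{-1})/2)$, at the point $w=-\mathrm i\exp(-\operatorname{arsinh}\delta)$ of the unit disc. This gives
$$\log|q(\mathrm i\delta)|\le n\operatorname{arsinh}\delta+\frac1{2\pi}\int_0^{2\pi}(a+b|\cos\theta|)\,\frac{\delta\,d\theta}{\sqrt{1+\delta^2}+\sin\theta}.$$
The Poisson kernel has mean $1$, and the coefficient of $b$ is
$$\frac\delta\pi\int_{-1}^1\frac{dv}{\sqrt{1+\delta^2}+v}=\frac{2\delta}\pi\operatorname{arsinh}\frac1\delta.$$
Since $\operatorname{arsinh}\delta\le\delta$, we obtain (6).

Next, suppose a Hermitian matrix $F$ moves each $\lambda_j(A)$ by at most $\eta|\lambda_j(A)|_\tau$. Since $|\lambda|_\tau\le|\lambda-\mathrm iy|$,
$$|\Delta(F)|=\prod_j\frac{|\lambda_j(A+F)-\mathrm iy|}{|\lambda_j(A)-\mathrm iy|}\le\mathrm e^{n\eta}.\tag{7}$$

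In case (a), let $q(s)=\Delta(rE_1+sE_2/(2K))$ and $\delta=2Kr=1/(2L_n)$. For $s\in[-1,1]$, the argument of $\Delta$ lies in $(r+|s|/(2K))\mathcal E$, and $r+|s|/(2K)\le1/K$. By (2) and (7), we can take $a=n\delta/2$ and $b=n/2$ in (6). As $\operatorname{arsinh}(2L_n)\le\log(4.5n^2)$,
$$\log|q(\mathrm i\delta)|\le\frac{3/2+\pi^{-1}\log(4.5n^2)}{2(1+\log n)}\le1.$$

In case (b), let $q(s)=\Delta(rE_1+2nrsE_2)$ and $\delta=1/(2n)$. For $s\in[-1,1]$, the argument of $\Delta$ lies in $\epsilon\mathcal E$. We can take $a=1/2$ and $b=0$, and again $\log|q(\mathrm i\delta)|\le1$.

In both cases $q(\mathrm i\delta)=\Delta(r(E_1+\mathrm iE_2))$. ∎

**Theorem 2.3.** *Let $A$ and $E$ be Hermitian, let $\tau\ge0$, and let $\mathcal E=\{sE:-1\le s\le1\}$. Then*
$$\frac{k_\tau(A,E)}{11L_n}\le\kappa_\tau(A,\mathcal E)\le3k_\tau(A,E).$$

*Proof.* Write $k=k_\tau(A,E)$. If $K>3k$ and $\epsilon\le1/K$, then $2\epsilon k/(1-\epsilon k)\le K\epsilon$. So $K$ is admissible by Theorem 2.1.

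Conversely, let $K$ be admissible and $y>\tau$. Lemma 2.2(a) gives $|\det(I+tR_yE)|\le\mathrm e$ on the circle $|t|=r$. If $\mu_1,\dots,\mu_n$ are the eigenvalues of $R_yE$, Jensen's formula yields $\prod_j\max\{1,r|\mu_j|\}\le\mathrm e$. Hence $\rho(R_yE)\le\mathrm e/r\le11L_nK$. ∎

### 2.3 The converse for entrywise perturbations

To reach $\rho(|R_y|W)$, we must rule out cancellation between the terms of the determinant. Following [17], we look at products along cycles. The new difficulty is that symmetry ties the entries together in pairs, so each parameter enters with rank two.

We handle this with the Mahler measure
$$M(f)=\exp\int_{\mathbb T^m}\log|f|,$$
where the torus $\mathbb T^m=\{t:|t_1|=\dots=|t_m|=1\}$ carries its uniform probability measure. On non-zero rational functions, $M$ is finite, positive and multiplicative. Jensen's formula gives $M(a+bt)=\max\{|a|,|b|\}$, and $|f(0)|\le M(f)$ for every polynomial $f$.

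**Lemma 2.4.** *Let $S=S^T$ be a complex symmetric matrix, and let $u_1,v_1,\dots,u_m,v_m$ be complex vectors, with $v_0=v_m$. Put*
$$T(t)=\sum_{l=1}^mt_l(u_lv_l^T+v_lu_l^T),\qquad p(t)=\det(I-ST(t)).$$
*Then*
$$\Big(\prod_{l=1}^m|v_{l-1}^TSu_l|\Big)^{1/m}\le2\max_{\mathbb T^m}|p|.$$

*Proof.* We may assume that the left side is non-zero, so that every $v_l\ne0$. Both sides are continuous in $S$, so we may also assume $v_l^TSv_l\ne0$ for all $l$. Let $G(t)=(I-ST(t))^{-1}S$, a symmetric matrix of rational functions with $G(0)=S$. Our aim is to show that for each $l$,
$$M(v_{l-1}^TGu_l)^2\,M(v_l^TGv_l)\le4M(v_{l-1}^TGv_{l-1}).\tag{8}$$

By Fubini's theorem, it suffices to prove (8) for the measure in the single variable $z=t_l$, for almost every value of the other variables. Fix these so that $p\ne0$ at $z=0$, and let $H$ be the value of $G$ there. Write $x=v_{l-1}$, $u=u_l$ and $v=v_l$. Then
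$$G=\big(I-zH(uv^T+vu^T)\big)^{-1}H.$$
Choose $\alpha,\beta$ with $\alpha^2=u^THu$ and $\beta^2=v^THv$, and put
$$g=u^THv,\quad\xi=x^THu,\quad\eta=x^THv,\quad\mu_\pm=g\pm\alpha\beta,\quad c_\pm=\beta\xi\pm\alpha\eta.$$
With $d(z)=(1-z\mu_+)(1-z\mu_-)$, the formula for the inverse of a rank-two update gives
$$v^TGv=\frac{\beta^2}{d},\qquad x^TGu=\frac{\xi(1-zg)+z\alpha^2\eta}{d},\qquad x^TGx=\frac fd,$$
where
$$f(z)=(x^THx)\,d(z)+2z\xi\eta(1-zg)+z^2(\alpha^2\eta^2+\beta^2\xi^2).$$

The reversed polynomial $f^\sharp(\mu)=\mu^2f(1/\mu)$ has the same Mahler measure as $f$, and substitution shows that $f^\sharp(\mu_\pm)=c_\pm^2$. Splitting $f^\sharp$ into two factors of degree at most one gives $|f^\sharp(\mu)|\le M(f)(1+|\mu|)^2$. Writing $h_\pm=\max\{1,|\mu_\pm|\}$, we therefore have
$$|c_\pm|\le2M(f)^{1/2}h_\pm,\qquad M(d)=h_+h_-.$$
On the other hand,
$$(x^TGu)^2\,v^TGv=\frac{b^2}{d^3},\qquad b(z)=\tfrac12\big(c_+(1-z\mu_-)+c_-(1-z\mu_+)\big).$$
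Both coefficients of $b$ have modulus at most $\frac12(|c_+|h_-+|c_-|h_+)$, so $M(b)\le2M(f)^{1/2}M(d)$. Hence $M(b^2/d^3)\le4M(f/d)$, which proves (8).

Now multiply (8) over $l=1,\dots,m$. The positive factors $M(v_l^TGv_l)$ cancel, leaving $\prod_lM(v_{l-1}^TGu_l)\le2^m$. Finally, $p\cdot v_{l-1}^TGu_l$ is a polynomial whose value at $0$ is $v_{l-1}^TSu_l$. Thus
$$|v_{l-1}^TSu_l|\le M(p)\,M(v_{l-1}^TGu_l),$$
and the result follows from $M(p)\le\max_{\mathbb T^m}|p|$. ∎

We can now prove the main result.

**Theorem 2.5.** *Let $\mathbb F=\mathbb R$ or $\mathbb C$, and let $A\in\mathbb F^{n\times n}$ be Hermitian, of any rank and inertia. Let $W$ be symmetric with non-negative entries, and put*
$$\mathcal E_W=\{E\in\mathbb F^{n\times n}:E=E^*,\ |E|\le W\}.$$
*Then for every $\tau\ge0$,*
$$\frac{\chi_\tau(A,W)}{60\,n^2(1+\log n)}\le\kappa_\tau(A,\mathcal E_W)\le3\chi_\tau(A,W).\tag{9}$$

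*Proof.* The upper bound follows from Corollary 2.1.1, as in Theorem 2.3.

For the lower bound, fix $y>\tau$. Let $r>0$ be any number such that $|\Delta(r(E_1+\mathrm iE_2))|\le\mathrm e$ for all $E_1,E_2\in\mathcal E_W$. We will show that
$$\rho(|R_y|W)\le15n/r.\tag{10}$$
By Lemma 2.2(a), this gives $\chi_\tau(A,W)\le60nL_nK$ for every admissible $K$, as required.

Put $X=|R_y|W$ and assume $\rho(X)>0$. Let $x\ge0$ be a Perron vector of $X$. For each index $a$ with $x_a>0$, there is an index $b$ with $X_{ab}x_b\ge\rho(X)x_a/n$. Repeating this step leads to a cycle of distinct indices $b_1,\dots,b_m$, with $b_0=b_m$, such that
$$\gamma:=\Big(\prod_{l=1}^mX_{b_{l-1}b_l}\Big)^{1/m}\ge\frac{\rho(X)}n.$$
Let $e_b$ denote the coordinate vectors. Choose $w_l\in\mathbb C^n$ with $|w_l|=We_{b_l}$, and with phases such that $e_{b_{l-1}}^TR_yw_l=X_{b_{l-1}b_l}$. Since the $b_l$ are distinct,
$$F(t)=\sum_{l=1}^mt_lw_le_{b_l}^T\quad\text{satisfies}\quad|F(t)|\le W\quad\text{on }\mathbb T^m.$$

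Suppose $\mathbb F=\mathbb R$. Then $R_y$ is complex symmetric, and the real and imaginary parts of $(F+F^T)/2$ belong to $\mathcal E_W$. Apply Lemma 2.4 with $S=R_y$, $u_l=-rw_l/2$ and $v_l=e_{b_l}$. Here $p=\Delta(r(F+F^T)/2)$, so $r\gamma/2\le2\mathrm e$.

Suppose $\mathbb F=\mathbb C$. Then $F=E_1+\mathrm iE_2$, where $E_1=(F+F^*)/2$ and $E_2=(F-F^*)/(2\mathrm i)$ belong to $\mathcal E_W$. Apply Lemma 2.4 with
$$S=\begin{bmatrix}0&R_y\\R_y^T&0\end{bmatrix},\qquad u_l=\begin{bmatrix}0\\-rw_l\end{bmatrix},\qquad v_l=\begin{bmatrix}e_{b_l}\\0\end{bmatrix}.$$
Here $p=\det(I+rR_yF)\det(I+rR_y^TF^T)=\Delta(rF)^2$, so $r\gamma\le2\mathrm e^2$.

In both cases $\gamma\le15/r$, which proves (10). ∎

The same proof determines how accurately the entries must be known in order to fix all the eigenvalues.

**Corollary 2.5.1.** *In the setting of Theorem 2.5, let $\epsilon_*$ be the supremum of those $\epsilon\ge0$ for which every $E\in\epsilon\mathcal E_W$ moves each $\lambda_j(A)$ by at most $|\lambda_j(A)|_\tau/(2n)$. Then*
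$$\frac1{(4n+1)\chi_\tau(A,W)}\le\epsilon_*\le\frac{45n^2}{\chi_\tau(A,W)}.$$

*Proof.* The lower bound follows from Corollary 2.1.1. The upper bound follows from Lemma 2.2(b) and (10). ∎

**Remark.** Take $A\neq0$, $W=|A|$ and $\tau=0$. The number of correct bits in the entries that is necessary and sufficient to determine all eigenvalues to relative error $1/(2n)$ is then $\log_2\chi_0(A,|A|)+O(\log 2n)$.

For positive definite $A$, this is the criterion of [6]. Write $A=DA_sD$, where $D$ is positive diagonal and $A_s$ has unit diagonal. Then
$$\rho(|R_y||A|)=\rho\big(|(A_s-\mathrm iyD^{-2})^{-1}|\,|A_s|\big).$$
We have $\|(A_s-\mathrm iyD^{-2})^{-1}\|\le\|A_s^{-1}\|$ and $\|\,|A_s|\,\|\le n$. Using also $|A_s|\ge I$ as $y\to0$, we obtain
$$\|A_s^{-1}\|\le\chi_0(A,|A|)\le n^{3/2}\|A_s^{-1}\|.$$

## 3 Consequences and sharpness of the main results

### 3.1 Congruence transformations and eigenvectors

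A congruence transformation close to the identity causes small relative changes in the eigenvalues, and it moves the eigenvectors according to the relative gaps [10]. We will show that every Weyl-type relative bound arises in this way, up to a polynomial factor. The first step is a Bernstein inequality for rational functions, in the spirit of [2].

**Lemma 3.1.** *Let $A$ and $E$ be Hermitian and $y>0$. Then for all vectors $x$ and $z$,*
$$|x^*Ez|\le\frac{n\,\rho(R_yE)}y\,\|(A-\mathrm iyI)x\|\,\|(A-\mathrm iyI)z\|.$$

*Proof.* Write $\rho=\rho(R_yE)$. The matrix $U(t)=I+2\mathrm iy(A+tE-\mathrm iyI)^{-1}$ is unitary for real $t$. For unit vectors $a$ and $b$, the rational function $f(t)=a^*U(t)b$ is thus bounded by $1$ on $\mathbb R$ and at infinity. Its denominator divides $\det(I+tR_yE)$. So it has at most $n$ poles $\zeta$, counted with multiplicity, and each satisfies $|\zeta|\ge1/\rho$.

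Multiply $f$ by the factors $(t-\zeta)/(t-\bar\zeta)$ for the poles in the upper half-plane and apply the maximum principle. Do the same in the lower half-plane. As $a$ and $b$ are arbitrary, for small real $s$ we get
$$\|U(\mathrm is)\|\le\Big(\frac{1+|s|\rho}{1-|s|\rho}\Big)^n=1+2n\rho|s|+O(s^2).$$
On the other hand, $U(0)^*U(\mathrm is)=I+2syR_y^*ER_y+O(s^2)$. Since $R_y^*ER_y$ is Hermitian and $s$ may have either sign, $y\|R_y^*ER_y\|\le n\rho$. This is the stated inequality. ∎

We also need the following known decomposition. It is proved in [11, Theorem 1.2], where it is attributed to Xu.

**Theorem 3.2** (see [11]). *Let $P_1,P_2,Q_1,Q_2$ be bounded operators on Hilbert spaces, and let $u$ be a bilinear form with*
$$|u(x,z)|\le\|P_1x\|\|Q_1z\|+\|P_2x\|\|Q_2z\|.$$
*Then $u=u_1+u_2$ for bilinear forms satisfying $|u_j(x,z)|\le\|P_jx\|\|Q_jz\|$.*

It applies equally to sesquilinear forms, by conjugating the first space.

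**Theorem 3.3.** *Let $A$ and $E$ be Hermitian with $k=k_0(A,E)<1$. Then $A+E=D^*AD$ for an invertible matrix $D$ with*
$$\max\{\|D-I\|,\|D^{-1}-I\|\}\le(1-k)^{-n}-1.$$

*Proof.* Put $A_t=A+tE$ for $t\in[0,1]$. Since
$$(A_t-\mathrm iyI)^{-1}E=(I+tR_yE)^{-1}R_yE,\tag{11}$$
we have $k_0(A_t,E)\le k/(1-tk)$. Let $b(t)=nk/(1-tk)$. Apply Lemma 3.1 to $A_t$, use $\|(A_t-\mathrm iyI)x\|^2=\|A_tx\|^2+y^2\|x\|^2$, and take the infimum over $y>0$. This gives
$$|x^*Ez|\le b(t)\big(\|A_tx\|\|z\|+\|x\|\|A_tz\|\big).$$
By Theorem 3.2, $E=A_tX_1+X_2^*A_t$ with $\|X_1\|,\|X_2\|\le b(t)$. Averaging this identity with its adjoint, we see that $X=(X_1+X_2)/2$ satisfies
$$E=A_tX+X^*A_t,\qquad\|X\|\le b(t).\tag{12}$$

The pairs $(t,X)$ satisfying (12) form a compact set. Choosing for each $t$ the lexicographically least $X$, in real coordinates, therefore gives a bounded Borel function $X(t)$. Let $D(t)$ be the absolutely continuous solution of $D'=DX$ with $D(0)=I$.

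Both $A_t$ and $D(t)^*AD(t)$ solve $Y'=YX+X^*Y$ with $Y(0)=A$, so they are equal. Also $(D^{-1})'=-XD^{-1}$. Gronwall's inequality now gives
$$\|D(1)^{\pm1}-I\|\le\exp\Big(\int_0^1b(t)\,dt\Big)-1=(1-k)^{-n}-1.\qquad∎$$

The eigenvector argument of [10] can now be applied.

**Corollary 3.3.1.** *In the setting of Theorem 3.3, let $(A+E)x=\mu x$ with $\|x\|=1$, and let $g>0$. Let $\Pi$ be the spectral projector of $A$ for the eigenvalues $\lambda$ with $|\lambda-\mu|>g\max\{|\lambda|,|\mu|\}$. Then*
$$\|\Pi x\|\le\frac2g\big((1-k)^{-n}-1\big).$$

*Proof.* From $ADx=\mu D^{-*}x$ we get
$$(\mu I-A)x=\mu(I-D^{-*})x+A(D-I)x.$$
On the range of $\Pi$, both $\mu(\mu I-A)^{-1}$ and $A(\mu I-A)^{-1}$ have norm at most $1/g$. Applying $\Pi$ and Theorem 3.3 gives the result. ∎

**Remark.** If (2) holds with $\tau=0$, then $k_0(A,\epsilon E)\le11L_nK\epsilon$ by Theorem 2.3. So for $\epsilon\le1/(22nL_nK)$ we have $A+\epsilon E=D^*AD$ with $\|D-I\|=O(nL_nK\epsilon)$. A Weyl-type relative bound for the eigenvalues alone therefore implies relative-gap bounds for the eigenvectors, including those in the null space.

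### 3.2 A finite test

At the cost of one more factor of order $n$, the supremum in (1) can be replaced by a maximum of $n$ Perron roots.

**Theorem 3.4.** *In the setting of Theorem 2.5, suppose that $A$ is non-singular or that $\tau>0$. Put $y_j=|\lambda_j(A)|_\tau$ and $\hat\chi=\max_j\rho(|R_{y_j}|W)$. Then*
$$\frac{\hat\chi}{60nL_n}\le\kappa_\tau(A,\mathcal E_W)\le6n\hat\chi.$$

*Proof.* By continuity $\hat\chi\le\chi_\tau(A,W)$, so the lower bound follows from (9).

Let $K>6n\hat\chi$ and $E\in\mathcal E_W$, and put $\lambda(t)=\lambda_j(A+tE)$ for $0\le t\le1/K$. Apply Lemma 3.1 to $A+tE$ at $y=y_j$, with $x=z$ a unit eigenvector. By (11), for all but finitely many $t$,
$$|\lambda'(t)|\le\frac{n\hat\chi}{1-t\hat\chi}\cdot\frac{\lambda(t)^2+y_j^2}{y_j}.$$
Here $1-t\hat\chi\ge5/6$. As long as $|\lambda(t)-\lambda(0)|\le y_j$, we have $|\lambda(t)|\le2y_j$, and hence $|\lambda'(t)|\le6n\hat\chi y_j<Ky_j$. So this condition persists up to $t=1/K$, and $|\lambda(t)-\lambda(0)|\le Kty_j$. Thus $K$ is admissible. ∎

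### 3.3 Sharpness and comparison with earlier bounds

The constant $k_0$ can be arbitrarily smaller than that of [7, 14, 18]. Let $A$ and $E$ be the Jordan–Wielandt matrices (see Section 4) of $\operatorname{diag}(1,\delta)$ and $\epsilon e_1e_2^T$, with $\delta,\epsilon>0$. Then
$$\det(I+tR_yE)=1+\frac{t^2\epsilon^2y^2}{(1+y^2)(\delta^2+y^2)}.$$
So $k_0(A,E)=\epsilon/(1+\delta)$, whereas $\|A^{-1/2}EA^{-1/2}\|=\epsilon/\sqrt\delta$. At $\delta=0$ we still have $k_0=\epsilon$. For $\epsilon<1$, Theorem 2.1 then pairs all eigenvalues without a shift of indices, although $E$ does not vanish on the null space of $A$.

Next we show that Theorem 2.1 cannot be improved, and that the converse must depend on $n$.

**Theorem 3.5.**

*(a) For each $k\in(0,1)$, the factor $2k/(1-k)$ in (3) is best possible, already for $n=2$ and $\tau=0$.*

*(b) For each even $n$, there are real symmetric $A$ and $E$ with $k_0(A,E)\ge n/2$ and $\kappa_0(A,\{sE:-1\le s\le1\})\le2$.*

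*Proof.* (a) For $a>0$, take
$$A=\begin{bmatrix}a&\sqrt{2a}\\\sqrt{2a}&1\end{bmatrix},\qquad E=\begin{bmatrix}-ka&0\\0&0\end{bmatrix}.$$
Then
$$\rho(R_yE)^2=\frac{k^2a^2(1+y^2)}{(a+y^2)^2+y^2(a+1)^2}\le k^2,$$
with equality in the limit $y\to0$. So $k_0(A,E)=k$. As $a\to\infty$, we have $\lambda_2(A)\to-1$ and $\lambda_2(A+E)\to-(1+k)/(1-k)$.

(b) Let $n=2m$ and $D=\operatorname{diag}(1,\delta,\dots,\delta^{m-1})$ with $0<\delta<1$. Let $J$ be the $m\times m$ matrix of ones, and take
$$A=\begin{bmatrix}D^2&0\\0&-D^2\end{bmatrix},\qquad E=\begin{bmatrix}0&DJD\\DJD&0\end{bmatrix}.$$
For real $t$, the matrix $A+tE$ is unitarily similar to the Jordan–Wielandt matrix of $B_t=D(I+\mathrm itJ)D$. Its eigenvalues are therefore $\pm\sigma_j(B_t)$. In particular $\det(I+tA^{-1}E)=1+m^2t^2$, so $k_0(A,E)\ge\rho(A^{-1}E)=m$.

Let $C_j(t)$ be the $j$th compound matrix of $I+\mathrm itJ$. Let $D_j$ be the $j$th compound matrix of $D$, divided by its first diagonal entry. Put $f_0=1$ and
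$$f_j(t)=\prod_{h\le j}\frac{\sigma_h(B_t)}{\sigma_h(B_0)}=\|D_jC_j(t)D_j\|.$$
The matrix $D_jC_j(t)D_j$ is polynomial in $\delta$ and $t$. At $\delta=0$ it equals $(1+\mathrm ijt)e_1e_1^T$, whose largest singular value is simple and non-zero. Hence, as $\delta\to0$,
$$\frac{\sigma_j(B_t)}{\sigma_j(B_0)}=\frac{f_j(t)}{f_{j-1}(t)}\longrightarrow\frac{|1+\mathrm ijt|}{|1+\mathrm i(j-1)t|}\quad\text{in }C^1[-1,1].$$
Both sides equal $1$ at $t=0$, and the limit differs from $1$ by at most $|t|$. For small $\delta$, the left side therefore differs from $1$ by at most $2|t|$ for every $j$. So $K=2$ is admissible. ∎

**Remark.** Part (b) shows that the factor in Theorem 2.3 has the right order up to $\log n$. After an orthogonal change of basis, the matrix $E$ in (b) has only one symmetric pair of non-zero entries. Taking $W=|E|$ and $\mathbb F=\mathbb R$ then shows that the denominator in (9) must be at least $n/4$ for even $n$. We have not determined its optimal order between $n$ and $n^2\log n$.

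## 4 The characterisation for singular values

Since Theorem 2.5 allows any rank and any pattern of zeros in $W$, it transfers to singular values through Jordan–Wielandt matrices, as in [14, Section 4]. For an $m\times n$ matrix $B$, this is the Hermitian matrix
$$\tilde B=\begin{bmatrix}0&B\\B^*&0\end{bmatrix}.$$

**Theorem 4.1.** *Let $B\in\mathbb F^{m\times n}$ have any rank, where $\mathbb F=\mathbb R$ or $\mathbb C$. Let $W$ be an $m\times n$ matrix with non-negative entries, let $\tau\ge0$, and put $N=m+n$. Define*
$$\chi=\sup_{y>\tau}\rho\left(\begin{bmatrix}y\,|(BB^*+y^2I)^{-1}|&|B(B^*B+y^2I)^{-1}|\\|B^*(BB^*+y^2I)^{-1}|&y\,|(B^*B+y^2I)^{-1}|\end{bmatrix}\begin{bmatrix}0&W\\W^T&0\end{bmatrix}\right).$$
*Let $\kappa$ be the infimum of the $K>0$ such that*
$$|\sigma_j(B+E)-\sigma_j(B)|\le K\epsilon\,|\sigma_j(B)|_\tau$$
*for all $j$, all $0\le\epsilon\le1/K$ and all $E\in\mathbb F^{m\times n}$ with $|E|\le\epsilon W$. Then*
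$$\frac\chi{60N^2(1+\log N)}\le\kappa\le3\chi.$$
*Moreover, if $\epsilon>45N^2/\chi$, then some $E\in\mathbb F^{m\times n}$ with $|E|\le\epsilon W$ moves some $\sigma_j(B)$ by more than $|\sigma_j(B)|_\tau/(2N)$.*

*Proof.* The set $\mathcal E_{\tilde W}$ consists exactly of the matrices $\tilde E$ with $E\in\mathbb F^{m\times n}$ and $|E|\le W$. The eigenvalues of $\tilde B+\tilde E$ are $\pm\sigma_j(B+E)$, together with $|m-n|$ zeros. Hence $\kappa=\kappa_\tau(\tilde B,\mathcal E_{\tilde W})$. Also,
$$(\tilde B-\mathrm iyI)^{-1}=(\tilde B+\mathrm iyI)\begin{bmatrix}(BB^*+y^2I)^{-1}&0\\0&(B^*B+y^2I)^{-1}\end{bmatrix},$$
so $\chi=\chi_\tau(\tilde B,\tilde W)$. The claims follow from Theorem 2.5 and Corollary 2.5.1. ∎

**Remark.** Even for $W=|B|$ and $\tau=0$, the number $\chi$ cannot be replaced by its value at $y=0$ or by first-order condition numbers. Let $J$ be the $2\times2$ matrix of ones, and for $a>0$ take
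$$B=\begin{bmatrix}2I_2&aJ\\0&I_2\end{bmatrix}.$$
As $B$ is triangular, the value at $y=0$ is $\rho(|B^{-1}||B|)=1$.

In the basis $(1,\pm1)^T/\sqrt2$ of each block, $B$ splits as $\begin{bmatrix}2&2a\\0&1\end{bmatrix}\oplus\operatorname{diag}(2,1)$, so its singular values are simple. With $u_j,v_j$ the singular vectors, the first-order relative condition numbers $|u_j|^T|B||v_j|/\sigma_j$ equal $1$ for the diagonal block and are at most $3$ for the bidiagonal block.

Nevertheless, multiplying one entry of $aJ$ by $1+\epsilon$, with $0<\epsilon\le1$, makes the second singular value of that block at least $a\epsilon/3$. Then $\sigma_2(B+E)\ge a\epsilon/3$, while $\sigma_2(B)=2$. So $\kappa\to\infty$ as $a\to\infty$, and by Theorem 4.1 the same is true of $\chi$.
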